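\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}

\title{Exact In-Network Computation of All Linear Transforms:\\ The $3N/2$ Threshold on Directed Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the worst-case time needed to compute a linear transform exactly by local linear iterations, in a network of $N$ agents that each store one scalar. Kar, P\"uschel and Moura showed that $N$ iterations suffice for \emph{almost all} complex transforms if the communication digraph has self-loops and a Hamiltonian cycle. We show that the corresponding number for \emph{all} transforms is $(3/2+o(1))N$. On the directed cycle with $N\ge 8$, an explicit $0/1$ transform needs more than $3N/2-\sqrt{2N}-1$ iterations. Conversely, on every Hamiltonian digraph with self-loops, every real or complex transform is computable in $\lceil 3N/2\rceil+1$ iterations with weights in the same field. For invertible transforms the answer depends on the field. With complex weights $N+1$ iterations always suffice, whereas with real weights the worst case on the directed cycle is $\lceil 3N/2\rceil-2$ or $\lceil 3N/2\rceil-1$. The lower bounds are elementary. The upper bounds combine the factorization of periodic difference operators with the uniform position theorem for plane curves.
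\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a network of $N$ agents in which agent $n$ starts with a scalar $z_n$ and must finish with the $n$-th entry of $\mathbf{y}=T\mathbf{z}$, for a given $N\times N$ matrix $T$. The links are described by an adjacency matrix $\overline{A}$, where $\overline{A}_{nl}=1$ means that agent $n$ can read the state of agent $l$. Throughout, all self-loops are present. In each iteration, every agent overwrites its state with a linear combination of the states it can read:
\begin{equation}
\label{eq:model}
\mathbf{z}(k)=A_k\mathbf{z}(k-1),\qquad \mathbf{z}(0)=\mathbf{z},\qquad (A_k)_{nl}=0\ \text{ whenever }\ \overline{A}_{nl}=0 .
\end{equation}
The network computes $T$ in $d$ iterations when $T=A_d\cdots A_1$.

Kar, P\"uschel and Moura~\cite{KPM} showed that if the digraph has a Hamiltonian cycle, then $d=N$ suffices for almost all $T\in\C^{N\times N}$. Every transform can therefore be approximated in $N$ iterations. However, a prescribed transform, such as a sum, a permutation or a filter, may lie in the exceptional set. We ask how many iterations are needed to compute \emph{every} transform exactly, and whether the answer changes when the weights must be real. Table~\ref{tab} summarizes the results. The exceptional set in~\cite{KPM} cannot be removed by adding $o(N)$ iterations, and the cost of removing it is asymptotically a factor of $3/2$.

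\begin{table}[h]
\centering
\caption{Worst-case number of iterations on the directed cycle, $N\geq 8$. The upper bounds hold on every Hamiltonian digraph.}
\label{tab}
\begin{tabular}{llll}
\toprule
Transforms & Weights & Lower bound & Upper bound\\
\midrule
all complex & complex & $3N/2-\sqrt{2N}-1$ & $\lceil 3N/2\rceil+1$\\
invertible complex & complex & $N-1$ (the diameter) & $N+1$\\
all real & real & $\lceil 3N/2\rceil-2$ & $\lceil 3N/2\rceil+1$\\
invertible real & real & $\lceil 3N/2\rceil-2$ & $\lceil 3N/2\rceil-1$\\
\bottomrule
\end{tabular}
\end{table}

Earlier work on finite-time computation includes graph filter designs for consensus and other operators~\cite{SKM,SMR}, and continuous-time local rules~\cite{CE}. Belabbas et al.~\cite[Theorem~2.2]{BBLZ} recently proved that every real matrix is a finite product of unit-diagonal matrices supported on the directed cycle. The best worst-case bounds we know of for~\eqref{eq:model} on the cycle come from combining~\cite{KPM} with the general argument in Ye~\cite[Proposition~3.10]{Ye}. This gives $2N$ complex factors for invertible matrices and $4N+1$ for all matrices, against the lower bound $N-1$. Ju and Kim~\cite{JK} study the distinction between generic and maximal factorization length for structured matrices, and recall a gap of one for $3\times3$ Toeplitz factorizations. In their terminology, we determine the maximal length for cyclic bidiagonal factors asymptotically and show that it exceeds the generic length by a linear amount. Our proofs do not use the results of~\cite{KPM}.

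Section~\ref{sec:prelim} recasts the problem in terms of periodic difference operators. Section~\ref{sec:fact} gives a criterion under which a prescribed matrix is a product of $N+1$ factors. Section~\ref{sec:main} proves the lower and upper bounds; the lower bounds do not depend on Section~\ref{sec:fact}. Section~\ref{sec:disc} lists open questions.

\section{Problem Formulation and Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation}. Let $N\ge3$, $V=\{1,\dots,N\}$ and $\F\in\{\R,\C\}$. Agent indices are read modulo $N$. An \emph{arc} is a set of cyclically consecutive indices, possibly $\emptyset$ or $V$, and $[i,j]$ denotes $\{i,\dots,j\}$. The submatrix of $P$ with rows $I$ and columns $J$ is $P[I,J]$. The projection of a subspace $U\subseteq\F^N$ to the coordinates in $W$ is $U|_W$. \emph{Generic} means outside the zero set of some nonzero polynomial. Finitely many generic conditions can be met simultaneously in any nonempty Euclidean open set, over either field. We use Jacobi's identity in the following form: for invertible $P$, the block $P[I,J]$ is invertible if and only if $P^{-1}[J^c,I^c]$ is.

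\smallskip
\noindent\textbf{Problem formulation}. On the directed cycle, agent $n$ reads agents $n$ and $n+1$. Let $\cB_d$ be the space of matrices over $\F$ whose $n$-th row is supported in $[n,n+d]$ for every $n$. A \emph{factor} is an element of $\cB_1$, so a product of $d$ factors lies in $\cB_d$. We study
\[
d_\F(T)=\min\{d\ge1:\ T=A_d\cdots A_1\ \text{with factors $A_i$ over $\F$}\}.
\]
A factorization can be lengthened by inserting identity matrices, and diagonal matrices can be absorbed into adjacent factors.

\smallskip
\noindent\textbf{A reformulation by periodic difference operators}. Let $S$ be the shift $(Sx)(n)=x(n+1)$ on sequences $x:\mathbb{Z}\to\F$. Let $\cD_d$ consist of the operators $L=\sum_{j=0}^d c_jS^j$ whose coefficients $c_j$ are $N$-periodic sequences. A \emph{Floquet sequence} with multiplier $w\ne0$ satisfies $x(n+N)=wx(n)$. On these sequences, in the coordinates $x(1),\dots,x(N)$, the operator $L$ acts by an $N\times N$ matrix $L(w)$ that is polynomial in $w$. The map $L\mapsto L(w)$ respects products and sends $S^N$ to $wI$.

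For $d<N$, the map $L\mapsto L(1)$ is a linear isomorphism from $\cD_d$ onto $\cB_d$. We write $\widehat P\in\cD_{N-1}$ for the operator with $\widehat P(1)=P$. Thus $d_\F(T)\le d$ if and only if some product $L$ of $d$ elements of $\cD_1$ satisfies $L(1)=T$.

The next lemma is the periodic form of the classical factorization of a difference operator along its solutions; see~\cite{Hartman,Izosimov}.

\begin{lemma}
\label{lem:peel}
Let $L\in\cD_d$ annihilate Floquet sequences $x_1,\dots,x_q$, where $q\le d$. Suppose that the Casoratians
\[
\omega_t(n)=\det\big[x_i(n+j-1)\big]_{i,j=1}^t
\]
are nonzero for $1\le t\le q$ and $1\le n\le N$. Then $L=L'L_q\cdots L_1$ with $L_i\in\cD_1$ and $L'\in\cD_{d-q}$.
\end{lemma}
\begin{IEEEproof}
Each $\omega_t$ is a Floquet sequence, so it vanishes nowhere. The operator $L_1=S-x_1(n+1)/x_1(n)$ has periodic coefficients and annihilates $x_1$. Division gives $L=\widetilde LL_1+c$ with $\widetilde L\in\cD_{d-1}$ and $c\in\cD_0$. Applying this identity to $x_1$ shows that $c=0$. The Floquet sequences $L_1x_2,\dots,L_1x_q$ are annihilated by $\widetilde L$. By column operations, their Casoratians are $\omega_t(n)/x_1(n)$ for $2\le t\le q$. The claim follows by induction.
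\end{IEEEproof}

\begin{lemma}
\label{lem:basic}
(a) For $1\le s<N$, the products of $s$ factors contain a nonempty open subset of $\cB_s$.

(b) Every invertible upper triangular $\ell\times\ell$ matrix $R$ over $\F$ is a product of $\ell$ upper bidiagonal matrices over $\F$.
\end{lemma}
\begin{IEEEproof}
(a) The operator $\prod_{j=1}^s(S-j)$ has the solutions $j^n$. Their multipliers $j^N$ are distinct, and their Casoratians are nonzero by the Vandermonde formula. For every nearby operator in $\cD_s$, the action of $S^N$ on the $s$-dimensional solution space still has simple eigenvalues in $\F$, with nearby eigenvectors. Lemma~\ref{lem:peel} therefore factors all these operators.

(b) Row $n$ of the $\ell\times2\ell$ matrix $[R\ \ I]$ is supported in $[n,n+\ell]$ and is nonzero at both ends. Hence the kernel projects isomorphically onto any $\ell$ consecutive coordinates, and a generic basis of the kernel has nonzero Casoratians on all windows inside $[1,2\ell]$. The division in Lemma~\ref{lem:peel}, performed on this finite interval, writes $[R\ \ I]$ as a diagonal matrix times $\ell$ rectangular upper bidiagonal matrices. Since these are upper triangular, their leading $\ell\times\ell$ blocks multiply to $R$.
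\end{IEEEproof}

\smallskip
\noindent\textbf{Key technical challenges}. The Jacobian method of~\cite{KPM,Ye} shows that the products are dense, but it does not decide whether a given matrix is a product. Density also means that no polynomial identity in the entries of $T$ can yield a lower bound beyond $N$. Our lower bounds instead use the times at which singular factors can occur and, over $\R$, the nonnegativity of squares. For the upper bounds, we may choose any $L$ with $L(1)=T$. At order $N+1$ this leaves only $2N$ free parameters, with which about $N^2$ Casoratians must be made nonzero, however degenerate $T$ is.

\section{A Structural Factorization of Prescribed Matrices}
\label{sec:fact}

Let $T\in\F^{N\times N}$ have rank $r$, corank $c=N-r$, kernel $K$ and left kernel $C=\ker T^\top$. For $X,Y\subseteq V$, put
\[
\kappa(X)=\dim\{x\in K:\operatorname{supp}x\subseteq X\},\qquad
\gamma(Y)=\dim\{y\in C:\operatorname{supp}y\subseteq Y\}.
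\]
Adding one index to a set increases either function by $0$ or $1$. Moreover,
\begin{equation}
\label{eq:ranks}
\dim K|_W=c-\kappa(W^c),\qquad \operatorname{rank}T[W,V]=|W|-\gamma(W).
\end{equation}

\begin{definition}
The matrix $T$ is \emph{$m$-balanced} if $\kappa(X)+\gamma(Y)\le c$ for all arcs $X,Y$ with $|X|+|Y|\le m$.
\end{definition}

In words, the two kernels are not both concentrated on short arcs. An invertible matrix is $m$-balanced for every $m$.

We will use the uniform position theorem~\cite[Ch.~III, \S1]{ACGH},~\cite{Harris} in the following form. Over an algebraically closed field of characteristic zero, a line with indeterminate coefficients meets a reduced irreducible plane curve of degree $m$ in $m$ distinct points, and the Galois group of these points is the full symmetric group.

\begin{lemma}
\label{lem:galois}
Suppose that the first row of $T$ is nonzero. Let $B$ be the factor with indeterminate entries $B_{nn}=\alpha_n$ and $B_{n,n+1}=\beta_n$, and put
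\[
p(u)=\det(B-uT),\qquad \psi(u)=\adj(B-uT)e_1 .
\]
Then the roots of $p$ are distinct, $\psi$ is nonzero at each of them, and the Galois group of $p$ over $\C(\alpha,\beta)$ is the full symmetric group.
\end{lemma}
\begin{IEEEproof}
The vector $\psi$ does not involve $\alpha_1,\beta_1$. The first row of $(B-uT)\psi=pe_1$ reads
\begin{equation}
\label{eq:line}
p=\alpha_1\psi_1+\beta_1\psi_2-u(T\psi)_1 .
\end{equation}
The polynomials $\psi_1,\psi_2$ are homogeneous in $(u,\alpha,\beta)$. At $u=0$ they equal $\prod_{n\ge2}\alpha_n$ and $\pm\prod_{n\ge2}\beta_n$. A common divisor would be homogeneous and would specialize to a common divisor of these monomials of the same degree. So $\psi_1,\psi_2$ are coprime. By Gauss's lemma they are coprime in $\Omega[u]$, where $\Omega$ is the algebraic closure of $\C(\alpha_n,\beta_n:n\ge2)$. In particular, $\psi$ never vanishes.

We next prove two facts about a generic complex factor $B$. They then also hold for the indeterminate factor.

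\emph{(i) If $Bx=uTx$ and $x\ne0$, then $x$ has no zero entry.} Fix a support of size $\sigma$ with $0<\sigma<N$. The pairs $(u,x)$, with $x$ taken up to scale, form a family of dimension $\sigma$. At least $\sigma+1$ indices $n$ have $(x_n,x_{n+1})\neq(0,0)$, and each imposes an affine condition on its own row of $B$. The factors that admit such a solution therefore lie in a set of dimension at most $2N-1$.

\emph{(ii) If $Bx=uTx$ and $Bx'=vTx'$ with $x,x'\ne0$ and $u\neq v$, then $x_2/x_1\neq x'_2/x'_1$.} Suppose that equality holds. By (i), we may put $\rho_n=x'_n/x_n$ and $Z=\{n:\rho_n=\rho_{n+1}\}$. Then $1\in Z$. Also $Z\ne V$, since proportional $x,x'$ would give $Bx=0$. For fixed $Z$, the data $(u,v,x,\rho)$, with $x$ and $\rho$ taken up to scale, lie in an irreducible variety of dimension
\[
2+(N-1)+(N-|Z|-1)=2N-|Z|.
\]
The first rows of the two equations force $u(Tx)_1/x_1=v(Tx')_1/x'_1$. This is a nontrivial condition on the data, because the first row of $T$ is nonzero. Given the data, row $n$ of $B$ is determined if $n\notin Z$, and it has at most one free parameter if $n\in Z$. Again $B$ lies in a set of dimension at most $2N-1$.

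Let $m=\deg_u p$. We may assume $m\ge2$. The map
\[
\phi=\big(\psi_1:\psi_2:-u(T\psi)_1\big):\ \mathbb{P}^1_\Omega\to\mathbb{P}^2_\Omega
\]
has coprime components of maximal degree $m$. By~\eqref{eq:line}, the roots of $p$ are the points that $\phi$ maps into the line with indeterminate coefficients $(\alpha_1:\beta_1:1)$. This line avoids every point defined over $\Omega$. If $\phi$ had degree at least two onto its image, two distinct roots $u,v$ would thus satisfy $\phi(u)=\phi(v)$. This contradicts (ii) for $x=\psi(u)$ and $x'=\psi(v)$. Hence $\phi$ is birational onto a plane curve of degree $m$. By the uniform position theorem, the roots are distinct and their Galois group is symmetric over $\Omega(\alpha_1,\beta_1)$, and therefore also over $\C(\alpha,\beta)$.
\end{IEEEproof}

The symmetry will let us deduce that all Casoratians of a given type are nonzero from the fact that one of them is.

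\begin{theorem}
\label{thm:criterion}
Let $T\in\F^{N\times N}$ be $N$-balanced of rank $r$. Suppose that, for some invertible factor $B$ over $\F$, the matrix $TB^{-1}$ has $r$ distinct nonzero eigenvalues in $\F$. Then $d_\F(T)\le N+1$.
\end{theorem}
\begin{IEEEproof}
We may assume that $T\ne0$ and, after rotating the labels, that its first row is nonzero.

\emph{Step 1: an ordered eigenbasis.} First let $B$ be indeterminate. Since $p(u)=\det B\,\det(I-uTB^{-1})$, the hypothesis gives $\deg p=r$. Let $u_1,\dots,u_r$ be the roots. The vectors $x_j=\psi(u_j)$ are eigenvectors of $B^{-1}T$ with distinct eigenvalues $\lambda_j=1/u_j$. They form a basis of $E=B^{-1}\im T$, which is a complement of $K$.

Let $\nu(t)$ be the maximum of $\gamma(W)$ over arcs $W$ of size $t$. Then $\nu(0)=0$, $\nu(N)=c$, and $\nu$ increases in steps of $0$ or $1$. For every arc $W$ of size $t$, we have
\begin{equation}
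\label{eq:window}
\dim K|_W\ge\nu(t),\qquad \dim E|_W\ge t-\nu(t).
\end{equation}
The first inequality follows from~\eqref{eq:ranks} and balance. The second follows from~\eqref{eq:ranks} by specializing $B$ to $I$, which cannot increase the rank.

Restrict all vectors to $W$. Choose $t-\dim K|_W$ of the $x_j$ that span a complement of $K|_W$. By~\eqref{eq:window}, they extend to an independent family $(x_j)_{j\in J}$ with $|J|=t-\nu(t)$. This family can be completed to a basis by $\nu(t)$ vectors from $K|_W$. Now let $h_1,\dots,h_c$ be combinations of a fixed basis of $K$ with new indeterminate coefficients. We have shown that
\[
\Delta_{W,J}=\det\big(h_1,\dots,h_{\nu(t)},(x_j)_{j\in J}\big)\big|_W\ne0
\]
for some $J$ of size $t-\nu(t)$. By Lemma~\ref{lem:galois}, the same holds for every $J$ of that size.

The product of all the $\Delta_{W,J}^2$ is symmetric in $u_1,\dots,u_r$. It is therefore a nonzero polynomial in the indeterminates, divided by a power of the leading coefficient of $p$. The factors over $\F$ that satisfy the hypothesis of the theorem form a nonempty open set, because simple real eigenvalues remain real under small real perturbations. We can thus fix such a factor $B$, and vectors $h_i\in K$, for which every $\Delta_{W,J}$ is nonzero. Order the $N$ vectors $h_i,x_j\in\F^N$ so that, for each $t$, the first $t$ are
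\[
h_1,\dots,h_{\nu(t)},\ x_1,\dots,x_{t-\nu(t)}
\]
in some order. Their $N$-periodic extensions then have nonzero Casoratians.

\emph{Step 2: the operator.} For $\epsilon\in\F\setminus\{0\}$, put
\[
L_\epsilon=\widehat T-\epsilon^{-1}(S^N-1)\widehat B\ \in\cD_{N+1}.
\]
Then $L_\epsilon(1)=T$, so $L_\epsilon$ annihilates the periodic extension of each $h_i$. The matrix
\[
L_\epsilon(1+\epsilon\lambda)=\widehat T(1+\epsilon\lambda)-\lambda\widehat B(1+\epsilon\lambda)
\]
is polynomial in $(\epsilon,\lambda)$ and equals $T-\lambda B$ at $\epsilon=0$. Each $\lambda_j$ is a simple root of $\det(T-\lambda B)$, so it continues to a root $\lambda_j(\epsilon)\in\F$ of the determinant. At this root the first column of the adjugate is a null vector, and it tends to a nonzero multiple of $x_j$ as $\epsilon\to0$. It defines a Floquet solution of $L_\epsilon$ whose multiplier $1+\epsilon\lambda_j(\epsilon)$ tends to $1$.

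By continuity, for small $\epsilon\neq0$ these $N$ solutions satisfy the finitely many conditions of Lemma~\ref{lem:peel}. Hence $L_\epsilon$ is a product of $N+1$ elements of $\cD_1$. Evaluating at $w=1$ proves the theorem.
\end{IEEEproof}

We will verify the eigenvalue hypothesis through principal minors.

\begin{definition}
A \emph{ladder} of a square matrix $M$ of rank $r$ is a chain $\emptyset=I_0\subset I_1\subset\dots\subset I_q$ with $|I_q|=r$, in which each step adds one or two indices and every $M[I_j,I_j]$ is invertible.
\end{definition}

The next lemma is the scaling argument of Fisher and Fuller~\cite{FF}, with steps of size two allowed.

\begin{lemma}
\label{lem:scale}
If $M\in\F^{N\times N}$ has rank $r$ and a ladder, then $MD$ has $r$ distinct nonzero eigenvalues in $\F$ for some invertible diagonal $D$ over $\F$. If $M$ is also $N$-balanced, then $d_\F(M)\le N+1$.
\end{lemma}
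\begin{IEEEproof}
Take a ladder that cannot be refined, and consider a step from $I$ to $I'$. Suppose that $M[I,I]D_0$ has distinct nonzero eigenvalues in $\F$, with $D_0$ diagonal. Let $Z$ be the Schur complement of $M[I,I]$ in $M[I',I']$. It is invertible. If it has order two, its diagonal is zero, since otherwise the step could be refined. So there is an invertible diagonal $D_1$ such that $ZD_1$ is $(1)$ or $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

As $\epsilon\to0$, the matrix $M[I',I'](D_0\oplus\epsilon D_1)$ has $|I|$ eigenvalues that tend to the old ones. Its other eigenvalues are $\epsilon(\mu+o(1))$, where $\mu$ runs over the eigenvalues of $ZD_1$. For small $\epsilon\neq0$, all are distinct, nonzero and in $\F$. After the last step, give the unused indices small nonzero diagonal entries. The second assertion is Theorem~\ref{thm:criterion} with $B=D^{-1}$.
\end{IEEEproof}

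About $N/2$ further iterations are enough to create a ladder. The proof is a degree count similar to the one in Dirac's theorem on Hamiltonian cycles. For a given $s$, write $i\sim j$ if $j\in[i,i+s]$.

\begin{lemma}
\label{lem:ladder}
Let $N/2-1\le s<N$, and let $T$ have rank $r$. If $TB^{-1}$ has a nonzero principal minor of order $r$ for some invertible $B\in\cB_s$, then it has a ladder for generic $B\in\cB_s$.
\end{lemma}
\begin{IEEEproof}
Call $I$ \emph{good} if $(TB^{-1})[I,I]$ is invertible for generic $B$. Its determinant, multiplied by $\det B$, is the determinant of the matrix that takes rows $I$ from $T$ and rows $I^c$ from $B$. By Laplace expansion, $I$ is good if and only if there is a set $J$ such that $T[I,J]$ is invertible and $I^c$ can be perfectly matched to $J^c$ under $\sim$. It suffices to show that a nonempty good set has a good subset with one or two fewer elements.

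Fix such $I$, $J$ and a matching, and suppose that no subset of $I$ of size $|I|-1$ is good. Put $Z=T[I,J]^{-1}$. By Jacobi's identity, $T[I\setminus I',J\setminus J']$ is invertible if and only if $Z[J',I']$ is. Choose an entry $Z_{ji}\ne0$. Then $I^c\cup\{i\}$ cannot be matched to $J^c\cup\{j\}$. Hence $i\not\sim j$, and no matched pair $(i',j')$ satisfies both $i\sim j'$ and $i'\sim j$. The sets $P=\{p\in J:i\sim p\}$ and $Q=\{q\in I:q\sim j\}$ therefore satisfy
\[
|P|+|Q|\ge2(s+1)-(N-|I|)\ge|I|.
\]
Since $i\notin Q$, the numbers of rows and columns of $Z[P,Q\cup\{i\}]$ add up to more than $|I|$. Such a block of an invertible matrix of order $|I|$ cannot vanish. On the other hand, $Z[P,\{i\}]=0$, for otherwise $I\setminus\{i\}$ would be good. So $Z_{pq}\ne0$ for some $p\in P$ and $q\in Q$. Here $p\ne j$ and $q\neq i$, and
\[
\det Z[\{j,p\},\{i,q\}]=\pm Z_{ji}Z_{pq}\ne0 .
\]
Adding $i\sim p$ and $q\sim j$ to the matching shows that $I\setminus\{i,q\}$ is good.
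\end{IEEEproof}

\section{Main Results}
\label{sec:main}

We treat the directed cycle first, beginning with the lower bounds. The first example forces two tasks to be done one after the other. The network must discard everything about a scattered set of inputs except their sum, which takes nearly $N$ iterations. It must also deliver identical outputs to certain distant pairs of agents, which forbids discarding anything during roughly the last $N/2$ iterations.

\begin{theorem}
\label{thm:lower}
For every $N\ge8$ there is a matrix $T\in\{0,1\}^{N\times N}$ such that, on the directed cycle,
\[
d_\C(T)>\max\Big\{N,\ \frac{3N}{2}-\sqrt{2N}-1\Big\}.
\]
\end{theorem}
\begin{IEEEproof}
Put
\[
k=\big\lceil\sqrt{N/2}\,\big\rceil,\qquad q=\lceil N/k\rceil,\qquad s=\lfloor(N-q)/2\rfloor-k,\qquad g=s+k,\qquad \ell=s+2k-1 .
\]
Then $q\ge k\ge2$ and
\[
s+1>\frac N2-\frac{N}{2k}-k>\frac N2-\sqrt{2N}-1 .
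\]
This gives $s\ge0$ for $N\ge12$, and one checks that $s=0$ for $8\le N\le11$. It suffices to find $T$ with $d_\C(T)>N+s$.

The set $H=\{s+1+\lceil jN/k\rceil:0\le j<k\}$ has $k$ elements. It meets every arc of size $q$ and is disjoint from $[s+2,s+k]$. Define $\mathbf{y}=T\mathbf{z}$ by
\begin{equation}
\label{eq:hard}
y_i=y_{g+i}=z_{s+1+i}\quad(1\le i<k),\qquad y_N=\sum_{m\in H}z_m ,
\end{equation}
and let the remaining $N-2k+1$ outputs be the remaining $N-2k+1$ inputs, in any order. The kernel of $T$ consists of the vectors supported in $H$ with zero sum. The left kernel is spanned by the vectors $e_i-e_{g+i}$, $1\le i<k$.

Suppose that $T=A_{N+s}\cdots A_1$. Put $t=s+\ell$, so that $t\le N-q-1$. Write $T=QP$, where
\[
P=A_t\cdots A_1\in\cB_t,\qquad Q=A_{N+s}\cdots A_{t+1}\in\cB_{N-\ell}.
\]

We claim that $Q$ is invertible. Otherwise it has a nonzero left null vector, which lies in the left kernel of $T$. Thus $v^\top Q=v'^\top Q$, where
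\[
v=\sum_{j\le i}v_je_j,\qquad v'=\sum_{j\le i}v_je_{g+j},\qquad v_i\ne0,\quad i<k .
\]
The vector $v^\top Q$ is supported in $[1,i+N-\ell]$, and $v'^\top Q$ is supported in $[g+1,N]$. Neither interval wraps around the cycle, so both vectors are supported in $[g+1,i+N-\ell]$. Multiplying by $P$ shows that $v^\top T$ is supported on the residues of $[g+1,N+s+i]$. These residues omit $s+1+i$, because $s+1+i\le g$. But~\eqref{eq:hard} gives $(v^\top T)_{s+1+i}=v_i\ne0$. This proves the claim.

It follows that $\ker P=\ker T$, so the columns of $P$ indexed by $H$ are equal and nonzero. Some row of $P$ is therefore nonzero at every index of $H$. However, every row of a matrix in $\cB_t$ vanishes on an arc of size $N-t-1\ge q$, and this arc meets $H$. This is a contradiction.
\end{IEEEproof}

The proof works for weights in any field. By compactness, it also shows that approximations of this $T$ by $N+s$ factors can converge only if their weights are unbounded.

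Over $\R$ there is a second obstruction, which already affects an invertible circulant filter.

\begin{theorem}
\label{thm:real}
Let $N\geq3$, let $\Sigma$ be the cyclic shift matrix, $(\Sigma x)_n=x_{n+1}$, and let $a=1-N^{-2}$. On the directed cycle, the matrix $T=(\Sigma-a\Sigma^2)^{-1}$ satisfies
\[
d_\R(T)\ge\lceil3N/2\rceil-2 .
\]
\end{theorem}
\begin{IEEEproof}
Put $s=\lceil N/2\rceil-1$, so that $2s<N$. Suppose that $T=A_d\cdots A_1$ with $d=N+s-2$ real factors. The operator
\begin{equation}
\label{eq:G}
G=S(1-aS)\widehat A_d\cdots\widehat A_1=\sum_{j=1}^{N+s}g_jS^j
\end{equation}
satisfies $G(1)=I$. This means that $g_N=1$, that $g_j+g_{N+j}=0$ for $1\le j\le s$, and that $g_j=0$ for $s<j<N$. Hence
\[
G=S^N+(S^N-1)E,\qquad E=\sum_{j=1}^sg_{N+j}S^j .
\]
Both $E$ and $E^2$ involve only powers $S^j$ with $0<j<N$. So $E(w)$ and $E(w)^2$ have zero trace, and the first two elementary symmetric functions of the eigenvalues of $E(w)$ vanish. Therefore
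\[
\det G(w)=\det\big(wI+(w-1)E(w)\big)=w^N+O\big((w-1)^3\big).
\]

A first-order operator $\alpha+\beta S$ has determinant $\prod_n\alpha_n+(-1)^{N-1}w\prod_n\beta_n$, which is affine in $w$. Normalize the determinants of the $d+2$ operators in~\eqref{eq:G} to equal $1$ at $w=1$. We obtain real numbers $\theta_i$ with
\[
\prod_{i=1}^{d+2}\big(1+\theta_i(w-1)\big)=w^N+O\big((w-1)^3\big).
\]
Taking the second derivative of the logarithm at $w=1$ gives $\sum_i\theta_i^2=N$. The operator $1-aS$ has determinant $1-a^Nw$, so it contributes $\theta=-a^N/(1-a^N)$. Since $a^N\ge1-1/N$, we have $\theta^2\ge(N-1)^2>N$. This is a contradiction.
\end{IEEEproof}

Both examples are asymptotically as hard as possible.

\begin{theorem}
\label{thm:upper}
On the directed cycle with $N\geq3$, the following hold.
\begin{itemize}
\item[(a)] Every invertible $T\in\C^{N\times N}$ satisfies $d_\C(T)\le N+1$.
\item[(b)] Every invertible $T\in\R^{N\times N}$ satisfies $d_\R(T)\le\lceil3N/2\rceil-1$.
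\item[(c)] Every $T\in\F^{N\times N}$ satisfies $d_\F(T)\le\lceil3N/2\rceil+1$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) The polynomial $\det(B-uT)$ has degree $N$. By Lemma~\ref{lem:galois}, its roots are distinct for a generic factor $B$. Theorem~\ref{thm:criterion} applies.

(b) Put $s=\lceil N/2\rceil-1\ge1$. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:ladder}, there is an invertible product $B=B_s\cdots B_1$ of real factors such that $TB^{-1}$ has a ladder. By Lemma~\ref{lem:scale}, $TB^{-1}D$ has $N$ distinct real eigenvalues for some invertible real diagonal $D$. Apply Theorem~\ref{thm:criterion} to $T'=T(B_{s-1}\cdots B_1)^{-1}$ and the factor $D^{-1}B_s$. This gives $d_\R(T)\le(N+1)+(s-1)$.

(c) Put $s=\lceil N/2\rceil$. We distinguish two cases.

\smallskip
\emph{Case 1: $T$ is $(N-s)$-balanced.} We show that $T'=TB^{-1}$ has a ladder and is $N$-balanced for generic $B\in\cB_s$. Lemmas~\ref{lem:basic}(a) and~\ref{lem:scale} then give $d_\F(T)\le s+N+1$. Note that $T'$ has kernel $BK$ and left kernel $C$.

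Call a pair $(Y,X)$ of subsets of $V$ \emph{separated} if there are no $i\in Y$ and $j\in X$ with $i\sim j$. Suppose that both sets of a separated pair are nonempty. The arcs $[i,i+s]$, $i\in Y$, intersect pairwise and avoid $X$, so their union is a proper arc $[p,q]$. Then $Y\subseteq[p,q-s]$ and $X\subseteq[p,q]^c$. Thus $X$ and $Y$ lie in arcs of total size $N-s$.

For a subspace $U\subseteq\F^N$, consider the bilinear form $y^\top Bx$ on $U\times K$. By the Cauchy--Binet formula, its generic rank is the largest number of pairs $i\sim j$ whose coordinates $y_i$ are independent on $U$ and whose coordinates $x_j$ are independent on $K$. By the matroid intersection theorem~\cite{Edmonds} (see also~\cite{Murota}), this number equals
\begin{equation}
\label{eq:minmax}
\min_{(Y,X)\ \mathrm{separated}}\Big(\dim U|_{Y^c}+c-\kappa(X)\Big).
\end{equation}

First take $U=C$. Each term in~\eqref{eq:minmax} is $2c-\gamma(Y)-\kappa(X)$. This is at least $c$, trivially if $X$ or $Y$ is empty, and by balance otherwise. So the form is nondegenerate, which means that $\ker T'\cap\im T'=0$. Hence $T'$ has $r$ nonzero eigenvalues, counted with multiplicity, and some principal minor of order $r$ is nonzero. Lemma~\ref{lem:ladder} provides a ladder.

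Next let $U$ consist of all vectors supported in an arc $W$. The rank of the form is then $\dim(BK)|_W$. By~\eqref{eq:ranks}, $T'$ is $N$-balanced if this rank is at least $\gamma(W')$ whenever $W'$ is an arc with $|W'|=|W|$. In~\eqref{eq:minmax} we may assume $Y\subseteq W$, so we must prove that
\[
\gamma(W')\le|W|-|Y|+c-\kappa(X).
\]
This is clear if $X$ or $Y$ is empty. Otherwise $X$ lies in an arc of size at most $N-s-|Y|$. Choose an arc $Y'\subseteq W'$ of size $|Y|$. Balance gives $\gamma(Y')\le c-\kappa(X)$, and the inequality follows from $\gamma(W')\le\gamma(Y')+|W|-|Y|$.

\smallskip
\emph{Case 2: there are arcs $X,Y$ with $|X|+|Y|\le N-s$ and $\kappa(X)+\gamma(Y)>c$.} Write $\kappa=\kappa(X)$ and $\gamma=\gamma(Y)$. Both are positive, since neither exceeds $c$. We use the two arcs to reduce the problem to an invertible matrix with a ladder.

The vectors of $K$ supported in $X$ have a basis whose last nonzero positions along $X$ are distinct. Hence these basis vectors are columns of a matrix $R_1^{-1}$ that is invertible and upper triangular on $X$ and is the identity elsewhere. Using first nonzero positions, we similarly place a basis of the vectors of $C$ supported in $Y$ among the rows of a matrix $R_2^{-1}$ of the same kind on $Y$. By Lemma~\ref{lem:basic}(b), $d_\F(R_1)\le|X|$ and $d_\F(R_2)\le|Y|$.

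The matrix $T_1=R_2^{-1}TR_1^{-1}$ has $\kappa$ designated zero columns and $\gamma$ designated zero rows. The remaining $(N-\gamma)\times(N-\kappa)$ block $T_0$ has rank $r$. Set aside one designated column $j$ and one designated row $i$. Since $r+\kappa-1\ge N-\gamma$, we can fill the other $\kappa-1$ designated columns to extend $T_0$ to a matrix of full row rank. We can then fill the other $\gamma-1$ designated rows to obtain an invertible matrix $F$ with rows $V\setminus\{i\}$ and columns $V\setminus\{j\}$. Let $M_0$ be $F^{-1}$ padded with a zero row $j$ and a zero column $i$. It has corank one.

A square matrix of corank at most one has a principal submatrix of order one less whose corank is again at most one. Indeed, if the matrix is invertible, delete any index. Otherwise delete an index in the support of a null vector: removing that column preserves the rank, and removing the row lowers it by at most one. Thus $M_0$ has nested principal submatrices of all orders, each of corank at most one. For generic vectors $f,h$, the corresponding submatrices of $M=M_0+fh^\top$ are invertible. By Jacobi's identity, $T_2=M^{-1}$ has a ladder. Lemma~\ref{lem:scale} gives $d_\F(T_2)\le N+1$.

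The Schur complement of the entry $M_{ji}=f_jh_i\neq0$ in $M$ is $F^{-1}$. Therefore $T_2[V\setminus\{i\},V\setminus\{j\}]=F$. It follows that $T_1=\Pi_2T_2\Pi_1$, where the diagonal matrices $\Pi_2,\Pi_1$ erase the designated rows and columns. Hence $T=R_2\Pi_2T_2\Pi_1R_1$, and
\[
d_\F(T)\le|X|+|Y|+N+1\le\lfloor3N/2\rfloor+1 .
\]
\end{IEEEproof}

The passage to Hamiltonian digraphs is the same as in~\cite{KPM}.

\begin{theorem}
\label{thm:ham}
The bounds of Theorem~\ref{thm:upper} hold on every digraph with $N\ge3$ vertices that has all self-loops and a Hamiltonian cycle. For $N\ge8$, let $D_\F(N)$ be the least number of iterations that suffices for all such digraphs and all $T\in\F^{N\times N}$, with weights in $\F$. Then
\[
\frac{3N}2-\sqrt{2N}-1<D_\C(N)\le\Big\lceil\frac{3N}2\Big\rceil+1,\qquad
\Big\lceil\frac{3N}2\Big\rceil-2\le D_\R(N)\le\Big\lceil\frac{3N}2\Big\rceil+1 .
\]
\end{theorem}
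\begin{IEEEproof}
Label the agents along a Hamiltonian cycle and give weight zero to all other links between distinct agents. Theorem~\ref{thm:upper} then gives the upper bounds. Theorems~\ref{thm:lower} and~\ref{thm:real} give the lower bounds.
\end{IEEEproof}

\section{Discussion}
\label{sec:disc}

Under the Hamiltonian hypothesis of~\cite{KPM}, passing from almost all transforms to all transforms raises the guaranteed computation time from $N$ to $(3/2+o(1))N$. With complex weights, only singular transforms can need more than $N+1$ iterations. With real weights, an invertible filter already needs $3N/2-O(1)$. Complex weights therefore speed up some real computations on the directed cycle by a factor approaching $3/2$.

Several questions remain open. We do not know whether the $\sqrt N$ term in Theorem~\ref{thm:lower} is necessary, or whether $N$ iterations suffice for every invertible complex transform. Our lower bounds concern the directed cycle, and additional links can shorten the computation. It would be interesting to know whether a strongly connected digraph without a Hamiltonian cycle can force a constant larger than $3/2$. Finally, the constructions use small parameters and give no bound on the size of the weights, so they leave open how many iterations a numerically stable design requires.

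\end{document}
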